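# Weight Variances in Epoch-Based Stochastic Gradient Descent: A Short Proof from Two Balance Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Drawing training examples without replacement makes the noise of stochastic gradient descent (SGD) anti-correlated in time. Kühn and Rosenow found the resulting weight and velocity variances exactly for heavy-ball SGD on a quadratic loss. This note gives a shorter proof of their theorem. Multiplying the update rule by $v_k+\beta v_{k-1}$ and averaging gives the velocity variance directly. Multiplying it by $\theta_{k-1}$ then gives the weight variance. No matrix equation or frequency integral has to be solved, and the argument covers every stable learning rate and momentum. As a supplement, the approximations for large and small curvature, previously supported in part by computer algebra and numerics, are proved with explicit error bounds.

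*Keywords*: Stochastic Gradient Descent, Random Reshuffling, Momentum, Fluctuation-Dissipation Relations

## 1. Introduction

Late in training, SGD fluctuates around a minimum of the loss. The size of the fluctuations depends on how the examples are drawn. If each example is used once per epoch, the gradient errors at fixed weights cancel over that epoch. This matters most in flat directions, where the weights take longer than an epoch to relax.

Kühn and Rosenow [1] made this effect quantitative. Their main result, Theorem 4.3 of [1], is an exact formula for the weight and velocity variances along each Hessian eigenvector. Their proof solves a Lyapunov equation in which the unknown second moments are coupled.

The coupling can be avoided. The update rule contains the combination $v_k-\beta v_{k-1}$, where $v_k$ is the velocity and $\beta$ the momentum. Multiplication by $v_k+\beta v_{k-1}$ turns it into a difference of squares, so the correlation between successive velocities never appears. The curvature term also averages to a multiple of the velocity variance. What remains is one equation in one unknown.

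### Contributions

- The variance theorem of [1], restated here as Theorem 4.2, is proved by two scalar multiplications. Appendix A contains the whole proof, including existence of the limiting covariances and the reduction to one dimension.
- The variances are shown to equal the one-epoch sample variances of a run with uncorrelated noise (Proposition 4.3).
- Both curvature regimes of [1] are obtained with explicit errors (Corollaries 4.4 and 4.5). The proposition and corollaries are not needed for the proof of Theorem 4.2.

## 2. Background

The notation follows [1]. The loss $L(\boldsymbol\theta)$, with $\boldsymbol\theta\in\mathbb R^d$, is an average over $N$ examples, and $\mathbf g_k$ is the gradient on the $k$-th batch of $S$ examples. From arbitrary $\boldsymbol\theta_0$ and $\mathbf v_0$, heavy-ball SGD with learning rate $\eta$ iterates

$$
\mathbf v_k=\beta\mathbf v_{k-1}-\eta\,\mathbf g_k(\boldsymbol\theta_{k-1}),\qquad 
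\boldsymbol\theta_k=\boldsymbol\theta_{k-1}+\mathbf v_k . \tag{1}
$$

The gradient noise is $\delta\mathbf g_k:=\mathbf g_k-\nabla L$. In each epoch, an independent uniform permutation of the examples is cut into $M=N/S\ge2$ batches, where $M$ is an integer.

As in [1], means and covariances refer to the average along one run,

$$
\langle y_k\rangle:=\lim_{K\to\infty}\frac1K\sum_{k=1}^K y_k .
$$

When this limit exists, it is unchanged by a shift of the index. The quantities of interest are $\boldsymbol\Sigma:=\operatorname{cov}(\boldsymbol\theta_k,\boldsymbol\theta_k)$ and $\boldsymbol\Sigma_v:=\operatorname{cov}(\mathbf v_k,\mathbf v_k)$.

## 3. Related Work

### 3.1 Weight fluctuations under reshuffling

Ying et al. [2] studied the steady-state error of random reshuffling without momentum. Domingo-Enrich [3] included momentum, obtained the triangular noise autocorrelation for batches of one example, and expressed the weight variance as a frequency integral. That integral is then estimated for small learning rates.

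Kühn and Rosenow [1] gave the closed formula proved below, and theirs is the only proof of it that I know. They first reduce to one dimension through a $2d\times2d$ block recursion. They then form a $2\times2$ Lyapunov equation, extract a linear system for $\langle\theta_k^2\rangle$ and $\langle\theta_k\theta_{k-1}\rangle$, invert it, and change variables to reach the velocity variance. Finally, they compute the correlation between weights and noise by unrolling the recursion. The present proof keeps this last step.

### 3.2 Stationarity relations

Yaida [4] derived fluctuation-dissipation relations for independent batches from stationarity alone. The second balance equation below is Yaida's first relation for a quadratic loss, with one extra term due to the noise correlations. Liu et al. [5] found the exact variances for uncorrelated noise.

Multiplying an equation of motion by a velocity is the classical energy method. Both balance equations are linear combinations of the moment equations in [1], so the gain lies in a multiplier that produces them already decoupled. The covariance formula for linear filters and the Yule–Walker recursion used in the appendices are standard [6], and are derived where needed.

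## 4. Theory

### 4.1 Noise autocorrelation

The $M$ noise terms of an epoch are exchangeable and sum to zero, which fixes their correlations. Define

$$
\rho(0)=1,\qquad \rho(h)=-\frac{M-|h|}{M(M-1)}\quad(1\le |h|\le M),\qquad \rho(h)=0\quad(|h|>M). \tag{2}
$$

**Theorem 4.1** ([1, 3])**.** *For fixed weights, almost surely $\langle\delta\mathbf g_k\rangle=0$ and $\operatorname{cov}(\delta\mathbf g_k,\delta\mathbf g_{k+h})=\rho(h)\,\mathbf C$, where $\mathbf C$ is the noise covariance of one batch.*

This result motivates Assumption 2 below. A proof is included in Appendix C.

### 4.2 Variances in the late phase of training

The hypotheses are those of [1].

**Assumption 1: Quadratic loss.** $L(\boldsymbol\theta)=\frac12\boldsymbol\theta^\top\mathbf H\boldsymbol\theta$, with $0\le\beta<1$ and $0<\eta\lambda<2(1+\beta)$ for each eigenvalue $\lambda$ of the Hessian $\mathbf H$.

**Assumption 2: Anti-correlated noise.** The noise along the run has limiting covariances $\operatorname{cov}(\delta\mathbf g_k,\delta\mathbf g_{k+h})=\rho(h)\mathbf C$.

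**Assumption 3: Commutation.** $\mathbf C\mathbf H=\mathbf H\mathbf C$.

**Calculation for one eigenvalue.** Fix a common orthonormal eigenbasis of $\mathbf H$ and $\mathbf C$. Take one basis vector, with respective eigenvalues $\lambda$ and $\sigma_{\delta g}^2$, and write $\theta_k$, $v_k$, $\delta g_k$ for the components along it. Put

$$
\mu:=\eta\lambda,\qquad a:=1+\beta-\mu,\qquad \kappa:=(1-\beta)\bigl(2(1+\beta)-\mu\bigr),\qquad s:=\eta^2\sigma_{\delta g}^2 .
$$

With $\xi_k:=-\eta\,\delta g_k$, the update rule reads

$$
v_k-\beta v_{k-1}+\mu\theta_{k-1}=\xi_k,\qquad v_k=\theta_k-\theta_{k-1}. \tag{3}
$$

The result of [1] is stated in terms of $\mathbf e_1=(1,0)^\top$ and the matrices

$$
\mathbf D:=\begin{pmatrix}a&-\beta\\1&0\end{pmatrix},\qquad
\mathbf F:=\frac1\kappa\begin{pmatrix}\frac{1+\beta}{\mu}&\frac{2\beta(\mu-1-\beta)}{\mu}\\[2pt]2&2(\mu-2)\end{pmatrix},
$$

$$
\mathbf E:=\mathbf D\,\frac{\mathbf D^M+M(\mathbf 1-\mathbf D)-\mathbf 1}{M(M-1)(\mathbf 1-\mathbf D)^2}\,\mathbf e_1\mathbf e_1^\top
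=-\sum_{h\ge1}\rho(h)\,\mathbf D^h\mathbf e_1\mathbf e_1^\top . \tag{4}
$$

The first form in (4) is the explicit expression from Appendix B.2 of [1], which fixes the normalization of $\mathbf E$. The two forms agree because $\det(\mathbf 1-\mathbf D)=\mu\ne0$ and $(1-z)^2\sum_{h=1}^{M-1}(M-h)z^{h-1}=z^M+M(1-z)-1$.

**Theorem 4.2** (Kühn and Rosenow [1, Theorem 4.3])**.** *Under Assumptions 1–3, $\boldsymbol\Sigma$ and $\boldsymbol\Sigma_v$ exist and are diagonal in the common eigenbasis. Their eigenvalues along each basis vector are*

$$
\begin{pmatrix}\sigma_\theta^2\\ \sigma_v^2\end{pmatrix}
=\eta^2\sigma_{\delta g}^2\,\mathbf F\left[\mathbf e_1-(\mathbf E+\mathbf E^\top)\mathbf e_1\right]. \tag{5}
$$

The proof is in Appendix A. Its core is that (3), multiplied by $v_k+\beta v_{k-1}$ and by $\theta_{k-1}$, averages to

$$
\frac\kappa2\,\sigma_v^2=\langle\xi_k(v_k+\beta v_{k-1})\rangle,\qquad
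\mu\sigma_\theta^2=\frac{1+\beta}{2}\,\sigma_v^2+\langle\xi_k\theta_{k-1}\rangle .
$$

### 4.3 Large and small Hessian eigenvalues

Let $J$ be the distance between two distinct positions chosen uniformly from one epoch. Then $\Pr(J=h)=-2\rho(h)$ for $h\ge1$. Define $u_j$ by $\mathbf D^j\mathbf e_1=(u_j,u_{j-1})^\top$, and put

$$
q(h):=\sum_{j=0}^{h-1}(u_j+\beta u_{j-1}). \tag{6}
$$

**Proposition 4.3.** *Consider a second run driven by temporally uncorrelated noise with the same covariance $\mathbf C$. Then $\sigma_\theta^2$ is the time average of the sample variance, normalized by $M-1$, of $M$ consecutive weights of that run. The same holds for the velocities. Explicitly,*

$$
\sigma_\theta^2=\frac s\kappa\,\mathbb E\,q(J),\qquad
\sigma_v^2=\frac{2s}{\kappa}\,\frac{M^2-q(M)}{M(M-1)} . \tag{7}
$$

The next two statements use the scales identified in [1]:

$$
\lambda_{\rm cross}:=\frac{3(1-\beta)}{\eta M},\qquad \tau_{\rm SGD}:=\frac M3\,\frac{1+\beta}{1-\beta},\qquad m:=M(1-\beta).
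$$

Both hold for every eigenvalue allowed by Assumption 1.

**Corollary 4.4 (Large eigenvalues).** *The variances are $\sigma_\theta^2=\frac s\kappa\frac{1+\beta}{\eta\lambda}(1+\varepsilon_>)$ and $\sigma_v^2=\frac{2s}\kappa(1+\varepsilon_v)$, where*

$$
|\varepsilon_>|\le\frac{4\lambda_{\rm cross}}{3\lambda}+\frac6m,\qquad |\varepsilon_v|\le\frac8m .
$$

**Corollary 4.5 (Small eigenvalues).** *The weight variance is $\sigma_\theta^2=\frac s\kappa\,\tau_{\rm SGD}(1+\varepsilon_<)$, where*

$$
|\varepsilon_<|\le\frac{3\lambda}{2\lambda_{\rm cross}}+\frac7m .
$$

The proofs are in Appendix B. For $m\gg1$, these bounds justify the approximations of [1] when $\lambda\gg\lambda_{\rm cross}$ and $\lambda\ll\lambda_{\rm cross}$, respectively. In the second regime, [1] also replaces $\kappa$ by $2(1-\beta^2)$. For $\lambda<\lambda_{\rm cross}$, the ratio of $\kappa$ to this value is within $3/(2M)$ of one.

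## 5. Discussion

The proof of Theorem 4.2 dispenses with the block recursion, the Lyapunov equation, the matrix inversion and the change of variables. It uses the shape of $\rho$ only through (4). Formula (5) therefore holds for any noise with autocovariance $\rho(h)\mathbf C$, provided $\mathbf E$ is defined by the series in (4). Without Assumption 3, the same proof gives the variances along each unit Hessian eigenvector $\mathbf p$, with $\sigma_{\delta g}^2=\mathbf p^\top\mathbf C\mathbf p$, as also observed in [1].

The corollaries replace some non-rigorous steps of [1]. There, the large-eigenvalue approximation is proved for $M(\eta\lambda)^2\gg1$ and extended on numerical evidence. The small-eigenvalue approximation comes from a computer-algebra expansion whose range of validity is checked numerically.

As in [1], Assumption 2 is a modelling hypothesis. Nothing here shows that it holds exactly for a neural network with moving weights.

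### Conclusion

The exact variances of epoch-based SGD follow from two scalar balance equations. The first determines the velocity variance, and the second converts it into the weight variance. Flat directions fluctuate little because reshuffling retains only the spread that uncorrelated noise would produce within one epoch.

## Appendix A. Variance Calculation

This appendix proves Theorem 4.2. We may assume that the noise has mean zero. A mean $\mathbf b$ is removed by passing to $\delta\mathbf g_k-\mathbf b$ and $\boldsymbol\theta_k+\mathbf H^{-1}\mathbf b$, which changes no covariance.

### A.1 Existence and diagonality of the covariances

Equation (3) says $\theta_k-a\theta_{k-1}+\beta\theta_{k-2}=\xi_k$. Set $\theta_{-1}:=\theta_0-v_0$ and $\theta_k:=0$ for $k<-1$, and let this equation define $\xi_k$ for $k\le0$. Only $\xi_0$ and $\xi_{-1}$ among the added terms can be nonzero, so no average changes. Unrolling gives

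$$
\theta_k=(u*\xi)_k:=\sum_{j\ge0}u_j\xi_{k-j},\qquad u_j=\sum_{n=0}^j\Lambda_+^{j-n}\Lambda_-^n, \tag{A.1}
$$

where $\Lambda_\pm$ are the roots of $z^2-az+\beta$ and $\mathbf D^j\mathbf e_1=(u_j,u_{j-1})^\top$.

Non-real roots have modulus $\sqrt\beta<1$. Real roots lie in $(-1,1)$, since $|a|<1+\beta$ makes the polynomial positive at $\pm1$ and puts its vertex between these points. Hence $\sum_j|u_j|<\infty$.

Let $\xi,\xi'$ belong to basis vectors $\mathbf p,\mathbf p'$, possibly equal. For absolutely summable $(f_j)_{j\ge0}$ and $(f'_j)_{j\ge0}$, termwise averaging gives

$$
\langle(f*\xi)_k\rangle=0,\qquad
\langle(f*\xi)_k(f'*\xi')_k\rangle=\eta^2\,\mathbf p^\top\mathbf C\mathbf p'\sum_{j,n\ge0}f_jf'_n\,\rho(j-n). \tag{A.2}
$$

Dominated convergence justifies this. Indeed, $K^{-1}\sum_{k\le K}\xi_k^2$ is bounded, and likewise for $\xi'$. By Cauchy–Schwarz, the finite averages of $\xi_{k-j}$ and $\xi_{k-j}\xi'_{k-n}$ are then bounded uniformly in $K,j,n$.

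Each of $\theta_k,\theta_{k-1},v_k,v_{k-1},\xi_k$ has the form $(f*\xi)_k$, so all averages below exist. For $\mathbf p\ne\mathbf p'$ we have $\mathbf p^\top\mathbf C\mathbf p'=0$, so $\boldsymbol\Sigma$ and $\boldsymbol\Sigma_v$ are diagonal.

### A.2 The two balance equations

Put $P:=\langle\xi_k(2\theta_k-\xi_k)\rangle$ and $Q:=\langle\xi_k\theta_{k-1}\rangle$. The quantity

$$
\theta_k^2-\theta_{k-1}^2=2\theta_{k-1}v_k+v_k^2=2\theta_kv_k-v_k^2
$$

averages to zero. Therefore

$$
\langle\theta_{k-1}v_k\rangle=-\tfrac12\sigma_v^2,\qquad \langle\theta_{k-1}v_{k-1}\rangle=\tfrac12\sigma_v^2 . \tag{A.3}
$$

**Velocity.** Multiply (3) by $v_k+\beta v_{k-1}$ and average. By (A.3), the left side becomes

$$
(1-\beta^2)\sigma_v^2-\tfrac12\mu(1-\beta)\sigma_v^2=\tfrac12\kappa\sigma_v^2 .
$$

By (3), the multiplier equals $(2\theta_k-\xi_k)+(\mu-2)\theta_{k-1}$. Using this on the right side gives

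$$
\tfrac12\kappa\,\sigma_v^2=P+(\mu-2)Q . \tag{A.4}
$$

**Weight.** Multiply (3) by $\theta_{k-1}$ and average. By (A.3) and (A.4),

$$
\mu\sigma_\theta^2=\tfrac12(1+\beta)\sigma_v^2+Q=\frac{(1+\beta)P+2\beta(\mu-1-\beta)Q}{\kappa}, \tag{A.5}
$$

where we used $(1+\beta)(\mu-2)+\kappa=2\beta(\mu-1-\beta)$. Equations (A.5) and (A.4) are the two rows of $(\sigma_\theta^2,\sigma_v^2)^\top=\mathbf F\,(P,Q)^\top$.

### A.3 The noise terms

By (A.1), (A.2) and (4),

$$
\begin{pmatrix}\langle\xi_k\theta_k\rangle\\ \langle\xi_k\theta_{k-1}\rangle\end{pmatrix}
=s\sum_{h\ge0}\rho(h)\,\mathbf D^h\mathbf e_1=s\,(\mathbf e_1-\mathbf E\mathbf e_1).
$$

Since $\langle\xi_k^2\rangle=s$, this gives $P=s(1-2E_{11})$ and $Q=-sE_{21}$. The second column of $\mathbf E$ is zero, so $(P,Q)^\top=s[\mathbf e_1-(\mathbf E+\mathbf E^\top)\mathbf e_1]$. This proves (5). ∎

## Appendix B. Calculation of the Two Regimes

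### B.1 Proof of Proposition 4.3

Extend an absolutely summable sequence $f$ by zero to negative indices, and let $\gamma_f(h):=\sum_jf_jf_{j+h}$. This function is even. By (A.2), the variance of $f*\xi$ is

$$
s\sum_{h\in\mathbb Z}\rho(h)\gamma_f(h)=s\,\mathbb E\,[\gamma_f(0)-\gamma_f(J)]. \tag{B.1}
$$

With uncorrelated noise, the corresponding sequence $z_k$ has autocovariance $s\gamma_f$. Hence $s[\gamma_f(0)-\gamma_f(h)]=\frac12\langle(z_{k+h}-z_k)^2\rangle$. The sample variance of $M$ numbers is half their mean squared difference over distinct pairs. Taking $f_j=u_j$ and $f_j=u_j-u_{j-1}$ proves the two sample-variance statements.

Now write $\gamma:=\gamma_u$. Apply (A.4) and (A.5) to uncorrelated noise of variance one, such as independent fair signs. Then $P=1$ and $Q=0$, so

$$
\kappa\gamma(0)=\frac{1+\beta}{\mu},\qquad \kappa[\gamma(0)-\gamma(1)]=1 .
$$

Set $q(h):=\kappa[\gamma(0)-\gamma(h)]$ for $h\in\mathbb Z$. We check that this agrees with (6). The recursion for $u$ gives $\gamma(h)=a\gamma(h-1)-\beta\gamma(h-2)$ for $h\ge1$, and therefore

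$$
q(h)-aq(h-1)+\beta q(h-2)=1+\beta\quad(h\ge1),\qquad q(0)=0,\quad q(\pm1)=1. \tag{B.2}
$$

The increments $\Delta_h:=q(h)-q(h-1)$ obey the homogeneous recursion for $h\ge2$, with $\Delta_1=1$ and $\Delta_2=a+\beta$. Thus $\Delta_h=u_{h-1}+\beta u_{h-2}$ for $h\ge1$, which is (6).

The first formula in (7) is now (B.1). For the second, a sample variance is $M/(M-1)$ times the difference between the mean square and the squared mean. In the uncorrelated run, the squared velocity averages to $2s/\kappa$. The mean of $M$ consecutive velocities is $(\theta_{k+M}-\theta_k)/M$, whose square averages to $2s\,q(M)/(\kappa M^2)$. ∎

### B.2 Proof of the corollaries

Put $c:=(1+\beta)/(1-\beta)\ge1$. One root in (A.1) has modulus at most $\sqrt\beta$, and the other has modulus below one. Also $|\gamma(h)|\le\gamma(0)$ by Cauchy–Schwarz. Hence, for $j\ge0$ and $h\ge1$,

$$
|u_j|\le\frac1{1-\sqrt\beta}\le\frac2{1-\beta},\qquad |\Delta_h|\le2c,\qquad 0\le q(h)\le\frac{2(1+\beta)}\mu . \tag{B.3}
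$$

**Velocity.** Since $0\le q(M)\le2cM$, formula (7) gives

$$
|\varepsilon_v|=\frac{|M-q(M)|}{M(M-1)}\le\frac{2c}{M-1}\le\frac8m .
$$

**Large eigenvalues.** By (B.2), $1+\beta-\mu q(h)=\Delta_{h+1}-\beta\Delta_h$. The sum of this expression over $1\le h\le n$ is

$$
T_n=(1-\beta)q(n)+\Delta_{n+1}-1 .
$$

By (B.3), $|T_n|\le2(1-\beta^2)/\mu+3c$. Since $\Pr(J=h)=2(M-h)/(M(M-1))$,

$$
|\varepsilon_>|=\frac{\bigl|\mathbb E[1+\beta-\mu q(J)]\bigr|}{1+\beta}
=\frac{2\,\bigl|\sum_{n=1}^{M-1}T_n\bigr|}{(1+\beta)M(M-1)}
\le\frac{4(1-\beta)}{\mu M}+\frac6m .
$$

As $\mu M/(1-\beta)=3\lambda/\lambda_{\rm cross}$, this proves Corollary 4.4.

**Small eigenvalues.** Let $r(h):=q(h)-ch$. By (B.2), it satisfies

$$
r(h)-ar(h-1)+\beta r(h-2)=-c\mu(h-1)\qquad(h\ge1),
$$

with $r(0)=0$ and $r(-1)=2/(1-\beta)$. Unrolling and applying (B.3) gives

$$
r(h)=-\frac{2\beta}{1-\beta}\,u_{h-1}-c\mu\sum_{j=1}^h(j-1)u_{h-j},\qquad
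|r(h)|\le\frac{c}{1-\beta}\bigl[2+\mu h(h-1)\bigr].
$$

Direct summation gives $\mathbb EJ=(M+1)/3$ and $\mathbb E[J(J-1)]=(M+1)(M-2)/6\le M^2/6$. Since $\tau_{\rm SGD}=cM/3$,

$$
|\varepsilon_<|=\left|\frac{c\,\mathbb EJ+\mathbb E\,r(J)}{cM/3}-1\right|\le\frac1M+\frac6m+\frac{\mu M}{2(1-\beta)} .
$$

Corollary 4.5 follows because $1/M\le1/m$. ∎

## Appendix C. Calculation of the Noise Autocorrelation

This proof of Theorem 4.1 completes the symmetry argument sketched in Section 4.1 of [1]; see also [3].

Let $\mathbf y_1,\dots,\mathbf y_M$ be the noise vectors of one epoch at fixed weights. They are exchangeable and sum to zero. Thus $\mathbb E\mathbf y_j=0$ and

$$
0=\mathbb E\Bigl[\mathbf y_1\sum_j\mathbf y_j^\top\Bigr]=\mathbf C+(M-1)\,\mathbb E[\mathbf y_1\mathbf y_2^\top].
$$

Distinct terms of one epoch therefore have covariance $-\mathbf C/(M-1)$, while terms of different epochs are independent. For $h\ge1$, steps $k$ and $k+h$ share an epoch for exactly $\max(M-h,0)$ of the $M$ positions of $k$. Averaging over positions gives $\rho(h)\mathbf C$.

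For a fixed position and lag, the products $\delta\mathbf g_k\delta\mathbf g_{k+h}^\top$ from successive epochs are bounded and split into finitely many i.i.d. subsequences. The same holds for the noise terms themselves. By the strong law of large numbers, the time averages equal these expectations almost surely. ∎
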